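\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SF}{\mathcal{S}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rate}{\mathsf{r}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE \bf A Square-Root Law for the Mean Consensus Rate\\ of Scalar Agents under Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
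This paper asks how much a common noise can slow down consensus. We consider $n$ scalar agents on a connected undirected weighted graph with algebraic connectivity $\lambda_2$, all driven by one Brownian motion through the same Lipschitz diffusion function. For the linear consensus protocol, we prove that the expected disagreement decays at rate at least $\lambda_2/(224\sqrt n)$, whatever the diffusion function. The order is optimal: for every $n$ there is a weighted tree on which a sinusoidal diffusion function gives a rate below $5\lambda_2/\sqrt n$. The reason is a limit theorem: between two consecutive zeros of the diffusion function, strong noise turns the network into the evolving set process of Morris and Peres. We obtain the same two bounds for the absorption rate of that process. They also hold in mean square for the prescribed performance controllers of Jagtap and Dimarogonas, in the strong-noise limit, when the agents start between two consecutive zeros that are closer together than the steady-state performance bounds.
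\end{abstract}

\section{Introduction}
The algebraic connectivity $\lambda_2$ is the standard measure of how fast a network reaches agreement, since it is the decay rate of the noise-free consensus protocol \cite{olfati}. The effect of noise has been studied in many models. Examples include scaling laws under additive noise \cite{jadbabaie}, gain conditions under multiplicative measurement noise \cite{ni,li}, and fully distributed protocols with explicit rates \cite{hou}.

Agents that share an environment are naturally modeled by $\diff x_i=u_i\diff t+g(x_i)\diff W_t$, with the same $g$ and the same Brownian motion for all $i$. Russo and Shorten \cite{russo} showed that such a common noise can help synchronization when $g$ is linear, and Aminzare and Srivastava \cite{aminzare} studied both its helpful and its harmful effects. Jagtap and Dimarogonas \cite{jagtap} combined this model with prescribed performance control \cite{bechlioulis} on trees. These works give sufficient conditions in which the connectivity is weighed against the strength of the noise. For instance, the almost sure result in \cite{jagtap} requires $\mathsf{k}_g^2<2\lambda_2$, where $\mathsf{k}_g$ is the Lipschitz constant of $g$.

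The example in \cite{jagtap} uses $g(x)=\e^{-0.1|x|}\sin x$. This function has a feature that its Lipschitz constant does not record: it has several zeros. If it is amplified, the noise can pin some agents to one zero and the others to the next. This raises the question of how much of the rate $\lambda_2$ survives the worst choice of $g$.

We show that the worst-case loss over weighted graphs with $n$ agents is a factor of order exactly $\sqrt n$. For the linear protocol, no Lipschitz $g$ brings the mean consensus rate below $\lambda_2/(224\sqrt n)$ (Theorem \ref{thm:lower}), and on suitable weighted trees a sinusoid brings it below $5\lambda_2/\sqrt n$ (Theorem \ref{thm:sharp}). To find these trees, we prove that between two consecutive zeros of $g$ the strong-noise limit is the evolving set process \cite{morris,diaconis} (Theorem \ref{thm:limit}). In this limit the square-root law also holds for both controllers of \cite{jagtap}, in every moment $q\geq1$, provided that the two zeros are closer together than the steady-state bounds (Theorems \ref{thm:rate} and \ref{thm:sharp}).

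To our knowledge, both the square-root law and the link with evolving sets are new. Strong-noise limits of jump type are known for quantum trajectories \cite{bernardin,benoist} and for diffusions on a simplex \cite{faure}, and a general martingale approach is given in \cite{faurerousset}. On a simplex, the absorption probabilities of the fast motion are affine. Here they are only piecewise affine, with kinks at the limiting states, and we argue directly. For evolving sets, Morris and Peres \cite{morris} and Montenegro \cite{montenegro} bound the absorption rate from below by isoperimetric quantities and deduce lower bounds on the spectral gap. Our results give the converse comparison for symmetric chains, with the optimal order in $n$. The analogous gap between Markovian couplings and the spectrum was studied by Burdzy and Kendall \cite{burdzy}.

Section II sets up the model and states the problem. Section III contains the results and their proofs. Section IV evaluates the slowdown on some trees, and Section V lists open questions.

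\section{Preliminaries and Problem Statement}
\subsection{Notations}
Throughout, $W$ is a scalar Brownian motion, stochastic equations are in the It\^o sense, and initial states are deterministic. We write $\one$ for the all-ones vector, $\one_S$ for the indicator vector of a set $S$, $\mathbf e_i$ for the $i$th unit vector, and $y^+=\max\{y,0\}$. The disagreement of $x\in\R^n$ is $\osc(x)=\max_ix_i-\min_ix_i$. Expectation for a process started at $x$ at time $t$ is denoted by $\EE_{t,x}$.

\subsection{Graph Theory}
Consider a connected undirected graph on $\V=\{1,\ldots,n\}$, $n\geq2$, with incidence matrix $D$. Edge $k=\{i,j\}$ has weight $w_k=w_{ij}>0$, and $w_{ij}=0$ for non-edges. The Laplacian is $L=L_w=D\,\mathrm{diag}\{w_k\}D^T$, and $\lambda_2(w)$ is its smallest positive eigenvalue. For $S\subseteq\V$, let $a_i(S)$ be the total weight of the edges joining $i$ to the other side of the cut $(S,\V\setminus S)$. Thus $(L\one_S)_i$ equals $a_i(S)$ on $S$ and $-a_i(S)$ off $S$.

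Let $\SF$ be the space of real functions $F$ on subsets of $\V$ with $F(\emptyset)=F(\V)=0$. The Lov\'asz extension \cite{lovasz} of $F\in\SF$ is
\[
\hat F(x)=\int_\R F(\{i:x_i>r\})\,\diff r .
\]
A permutation $\sigma$ \emph{orders} $x$ if $x_{\sigma(1)}\geq\cdots\geq x_{\sigma(n)}$. Put $S^\sigma_s=\{\sigma(1),\ldots,\sigma(s)\}$, and define $f^\sigma\in\R^n$ by $f^\sigma_{\sigma(s)}=F(S^\sigma_s)-F(S^\sigma_{s-1})$. If $\sigma$ orders $x$, then
\begin{align}\label{lov}
\hat F(x)=\sum_{s=1}^{n-1}(x_{\sigma(s)}-x_{\sigma(s+1)})F(S^\sigma_s)=\ip{f^\sigma}{x}.
\end{align}
Hence $\hat F$ is Lipschitz and piecewise linear, and $\hat F(\one_S)=F(S)$. We define $\nabla\hat F(x)$ at every $x$ as the average of $f^\sigma$ over all $\sigma$ that order $x$.

The \emph{evolving set process} is the Markov chain $(S_t)$ on subsets of $\V$ with generator
\begin{align*}
\A_wF(S)=\int_0^\infty\big[&F(S\cup\{i\notin S:a_i(S)>u\})\\
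&+F(S\setminus\{i\in S:a_i(S)>u\})\\
&-2F(S)\big]\diff u .
\end{align*}
If $h>0$ and $h\max_iL_{ii}<1/2$, inspection of the level sets gives, for $F\in\SF$,
\begin{align}\label{euler}
\hat F(\one_S-hL\one_S)=F(S)+h\A_wF(S).
\end{align}
So $(S_t)$ is the process of \cite{morris} for the chain $I-hL$, run at rate $1/h$. It is absorbed at $\emptyset$ and $\V$.

Let $-\mu(w)$ be the Perron eigenvalue of $\A_w$ on $\SF$, that is, its real eigenvalue of largest real part. It has a nonnegative eigenfunction and depends continuously on $w$. We call $\mu(w)$ the \emph{absorption rate}, since the largest survival probability at time $t$ is $\e^{-\mu(w)t+o(t)}$. Vertex $i$ changes side at rate $a_i(S)$, so $\A_w$ maps the function $\ip{y}{\one_S}$ to $-\ip{Ly}{\one_S}$. It follows that $|S_t|$ is a martingale and that $\mu(w)\leq\lambda_2(w)$.

\subsection{System Description}
Let $g:\R\to\R$ be Lipschitz with constant $\mathsf{k}_g$, and let $G(x)=[g(x_1),\ldots,g(x_n)]^T$. With relative positions $\ol x=D^Tx$ and edge gains $\gamma_k$, the closed loop is
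\begin{equation}\label{sys}
\begin{split}
\diff x&=b(t,x)\diff t+G(x)\diff W_t,\\
b(t,x)&=-D\,\mathrm{diag}\{\gamma_k(t,\ol x_k)\}\,\ol x .
\end{split}
\end{equation}
The \emph{linear protocol} is the case $\gamma_k\equiv w_k$, in which $b=-Lx$.

\begin{definition}
The $q$th moment consensus rate from $x(0)$ is
\[
\rate_q=\liminf_{t\to\infty}-\tfrac1t\ln\EE[\osc(x(t))^q].
\]
The \emph{guaranteed rate} $\Lambda(w)$ is the infimum of $\rate_1$ under the linear protocol, over all Lipschitz $g$ and all $x(0)\in\R^n$.
\end{definition}

For the linear protocol with $g(x)=Kx$, we have $x(t)=\e^{KW_t-K^2t/2}\e^{-Lt}x(0)$. Thus linear noise leaves $\rate_1$ unchanged, while each moment $q>1$ diverges for large $K$. This is why $\Lambda$ is defined through the first moment.

The next lemma extends the Yamada--Watanabe argument \cite{yamada} from $|x_i-x_j|$ to all Lov\'asz extensions.

\begin{lemma}\label{lem:ito}
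For $F\in\SF$, every solution of \eqref{sys} satisfies
\[
\diff\hat F(x)=\ip{\nabla\hat F(x)}{b(t,x)}\diff t+\ip{\nabla\hat F(x)}{G(x)}\diff W_t .
\]
\end{lemma}
\begin{proof}
Since $\hat F$ is continuous and piecewise linear, its gradient jumps by a bounded multiple of $\mathbf e_i-\mathbf e_j$ across $\{x_i=x_j\}$. Its distributional Hessian is therefore $\sum_{i<j}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T\nu_{ij}$, where $\nu_{ij}$ is a signed measure with bounded density on that hyperplane.

Convolve with a radial mollifier of radius $\varepsilon$ to obtain $\hat F_\varepsilon$. The mollified $\nu_{ij}$ is $O(1/\varepsilon)$ and vanishes unless $|x_i-x_j|\leq2\varepsilon$. Hence $G^T(\nabla^2\hat F_\varepsilon)G=O(\mathsf{k}_g^2\varepsilon)$ uniformly. The gradients $\nabla\hat F_\varepsilon$ are uniformly bounded, and by symmetry they converge to $\nabla\hat F$ at every point. Apply It\^o's formula to $\hat F_\varepsilon$ and pass to the limit by dominated convergence.
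\end{proof}

\subsection{Prescribed Performance}
The performance constraints are
\begin{align}\label{funnel}
|\ol x_k(t)|<\rho_k(t)=(\rho_{k0}-\rho_{k\infty})\e^{-\epsilon_kt}+\rho_{k\infty},
\end{align}
where $\rho_{k0}>\rho_{k\infty}>0$ and $\epsilon_k>0$. The two controllers of \cite{jagtap} correspond to $\chi=0$ and $\chi=1$ in
\begin{align}\label{gain}
\gamma_k(t,y)=1+\frac{4\rho_k(t)^2}{(\rho_k(t)^2-y^2)^2}+\frac{\chi}{y}\ln\frac{\rho_k(t)+y}{\rho_k(t)-y}.
\end{align}
These gains are smooth and even in $y\in(-\rho_k(t),\rho_k(t))$, and they increase with $|y|$. Our results on strong noise use the following setting.

\begin{assumption}\label{ass}
We have $g=Kg_0$ with $K>0$, where $g_0$ is Lipschitz, vanishes at $0$ and at some $\delta>0$, and has no zero in $(0,\delta)$. The initial state lies in $[0,\delta]^n$. The gains are either constant, or given by \eqref{gain} with $\delta<\min_k\rho_{k\infty}$.
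\end{assumption}

In this setting the cube $[0,\delta]^n$ is invariant. To see this, compose the coefficients with the projection onto the cube, which makes them globally Lipschitz. When $x_i\geq\delta$, agent $i$ then has no noise and a nonpositive drift, so $((x_i-\delta)^+)^3$ is nonincreasing by It\^o's formula. The lower face is treated in the same way. Thus the solution is global, and for the gains \eqref{gain} the constraints \eqref{funnel} hold automatically.

Under Assumption \ref{ass} we put
\[
w_k=\lim_{t\to\infty}\gamma_k(t,0),\qquad \omega_k=\lim_{t\to\infty}\gamma_k(t,\delta)\geq w_k .
\]
For constant gains, $\omega=w$. Without noise, $\rate_q\geq q\lambda_2(w)$.

\subsection{Problem Statement}
\begin{problem}
Determine the order of the infimum of $\Lambda(w)/\lambda_2(w)$ over connected weighted graphs with $n$ vertices. Under Assumption \ref{ass}, describe the closed loop and bound its consensus rate as $K\to\infty$.
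\end{problem}

\section{Consensus Rates under Common Noise}
By Lemma \ref{lem:ito}, the drift of a Lyapunov function of the form $\hat F$ does not depend on $g$. We build $F$ from the resolvent of $L$, after removing the part carried by vertices with a large diagonal entry.

\begin{lemma}\label{lem:Q}
Let $\lambda=\lambda_2(w)$ and $M>0$. There is a symmetric matrix $Q$ with entries in $[0,1/M]$ such that, for all $S,B\subseteq\V$,
\[
\ip{Q(2z-\one)}{Lz}\geq\lambda(v-2M|B|)-2\sum_{i\notin B}a_i(S),
\]
where $z=\one_S$ and $v=|S|(n-|S|)/n$.
\end{lemma}
\begin{proof}
Let $H=\lambda I+L$. Looking at a negative minimum gives the maximum principle: if $Hy\geq0$ on a set $U$ and $y\geq0$ off $U$, then $y\geq0$.

For $U\subseteq\V$, let $R_U$ be $\lambda(H_{UU})^{-1}$ padded with zeros. Thus $R_Uy$ is the unique vector that vanishes off $U$ and satisfies $HR_Uy=\lambda y$ on $U$. Put $R=R_\V$. These matrices are symmetric, and $R\one=\one$. The maximum principle gives $0\leq R_U\leq R$ entrywise and $R_{ij}\leq R_{ii}$. Now fix
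\[
U=\{i:R_{ii}>1/M\},\qquad Q=R-R_U .
\]
We have $HQ\mathbf e_j=0$ on $U$, and $Q_{ij}=R_{ij}\leq1/M$ for $i\notin U$. By the maximum principle, all entries of $Q$ lie in $[0,1/M]$.

Let $y=2z-\one$. The eigenvalues of $RL$ on $\one^\perp$ are at least $\lambda/2$, and the projection of $z$ onto $\one^\perp$ has squared norm $v$. Therefore
\begin{align}\label{full}
\ip{Ry}{Lz}=2z^TRLz\geq\lambda v .
\end{align}

Let $\psi=R_Uy$, so that $\|\psi\|_\infty\leq1$. We claim that
\begin{align}\label{flux}
\sum_jw_{ij}|\psi_i-\psi_j|\leq2\lambda M\quad\text{for all }i\in U .
\end{align}
Put $U'=U\setminus\{i\}$. Let $\theta$ satisfy $\theta_i=1$, $\theta=0$ off $U$, and $H\theta=0$ on $U'$. The maximum principle gives $0\leq\theta\leq R\mathbf e_i/R_{ii}\leq\one$, so $\|\theta\|_1\leq1/R_{ii}<M$. By uniqueness, $\psi=\psi'+\psi_i\theta$ with $\psi'=R_{U'}y$. Also $|\psi'|\leq\ol\psi:=R_{U'}\one$ entrywise. Since $H$ is symmetric,
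\begin{align*}
0&=\ip{\ol\psi}{H\theta}=\lambda\sum_{j\in U'}\theta_j-\sum_jw_{ij}\ol\psi_j,\\
\psi_i(H\theta)_i&=\ip{\psi}{H\theta}=\lambda\ip{y}{\theta}.
\end{align*}
The first identity gives $\sum_jw_{ij}|\psi'_j|\leq\lambda M$. The second gives $|\psi_i|\sum_jw_{ij}(1-\theta_j)\leq\lambda M$. As $\psi_i-\psi_j=\psi_i(1-\theta_j)-\psi_j'$, this proves \eqref{flux}.

Finally, consider
\[
\ip{\psi}{Lz}=\sum_{i\in S,\,j\notin S}w_{ij}(\psi_i-\psi_j).
\]
Edges with no endpoint in $U$ contribute zero. By \eqref{flux}, edges with an endpoint in $U\cap B$ contribute at most $2\lambda M|B|$. Each remaining edge has an endpoint outside $B$, so these edges contribute at most $2\sum_{i\notin B}a_i(S)$. Subtracting from \eqref{full} proves the lemma.
\end{proof}

The first theorem limits the slowdown that any common noise can cause. It does not need Assumption \ref{ass}.

\begin{theorem}\label{thm:lower}
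Consider \eqref{sys} with the linear protocol on a connected weighted graph, and put
\[
\kappa=\frac{\lambda_2(w)}{224\sqrt n}.
\]
For every Lipschitz $g$, every $x(0)\in\R^n$ and every $t\geq0$,
\[
\EE[\osc(x(t))]\leq\sqrt n\,\e^{-\kappa t}\osc(x(0)).
\]
If $\epsilon_k\leq\kappa$ for all $k$, then \eqref{funnel} holds for all $k$ and $t$ with probability at least $1-\sqrt n\osc(x(0))/\min_k\rho_{k0}$. Moreover, $\Lambda(w)\geq\kappa$ and $\mu(w)\geq\kappa$.
\end{theorem}
\begin{proof}
Take $Q$ from Lemma \ref{lem:Q} with $M=\sqrt n/7$. The entries of $P=MQ/8$ lie in $[0,1/8]$. For $z\in[0,1]^n$ define
\[
\Psi(z)=z^T(\one\one^T-P)(\one-z),\qquad\Phi=\sqrt\Psi,
\]
and let $F(S)=\Phi(\one_S)$. With $r=\one^Tz$ and $\varphi(r)=\sqrt{r(n-r)}$, we have
\begin{align}\label{comp}
\sqrt{7/8}\,\varphi(r)\leq\Phi(z)\leq\varphi(r).
\end{align}
In particular $F\in\SF$. We will prove that
\begin{align}\label{key}
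\ip{f^\sigma}{L\one_S}\geq\kappa F(S)\quad\text{for all $\sigma$ and all }S=S^\sigma_s .
\end{align}

\emph{Step 1: second derivatives.} We have
\[
\nabla\Psi=(n-2r)\one+P(2z-\one),
\]
and the entries of the last vector are at most $n/8$ in absolute value. Since $4\varphi^2+(n-2r)^2=n^2$, we get for $0<r<n$ and all $i,j$ that
\begin{align*}
-4\Phi^3\partial_i\partial_j\Phi&=4(1-P_{ij})\Psi+\partial_i\Psi\,\partial_j\Psi\\
&\geq\tfrac{49}{64}\,4\varphi^2+(n-2r)^2-\tfrac{17}{64}n^2\geq\tfrac12n^2 .
\end{align*}
Hence
\begin{align}\label{hess}
\partial_i\partial_j\Phi(z)\leq-\frac{n^2}{8\varphi(r)^3}.
\end{align}

\emph{Step 2: the gain from the ordering.} Relabel the vertices so that $\sigma$ is the identity. Let $S=\{1,\ldots,s\}$ with $0<s<n$, and put $v=s(n-s)/n$. Define $d_i=s+1-i$ for $i\leq s$ and $d_i=i-s$ for $i>s$.

Let $z(r)$, $r\in[0,n]$, be the piecewise linear path with $z(i)=\one_{\{1,\ldots,i\}}$ at integers. Then
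\[
f^\sigma_i=\int_{i-1}^i\partial_i\Phi(z(r))\,\diff r .
\]
By \eqref{hess}, each function $r\mapsto\partial_i\Phi(z(r))$ is decreasing on $(0,n)$. For $|r-s|\leq v$ we have $\varphi(r)^2\leq2nv$, so it decreases there at rate at least
\[
\frac{n}{16\sqrt2\,v\varphi(s)}\geq\frac{\sqrt7\,n}{64\,vF(S)}\geq2c,\qquad c:=\frac{M^2}{vF(S)} .
\]
Also $\int_{d-1}^d\min\{u,v\}\diff u\geq\frac12\min\{d,v\}$ for $d\geq1$. It follows that $f^\sigma_i-\partial_i\Phi(\one_S)$ is at least $c\min\{d_i,v\}$ on $S$, and at most $-c\min\{d_i,v\}$ off $S$.

These signs agree with those of $L\one_S$. Put $\Sigma=\sum_ia_i(S)\min\{d_i,v\}$. Using $\one^TL=0$, we obtain
\begin{align}\label{two}
\ip{f^\sigma}{L\one_S}\geq\frac{M\ip{Q(2\one_S-\one)}{L\one_S}}{16F(S)}+\frac{M^2\Sigma}{vF(S)} .
\end{align}

\emph{Step 3: the gain from the resolvent.} Let $N=v/(8M)\leq v$ and $B=\{i:d_i\leq N\}$. Then $|B|\leq2N$ and $\sum_{i\notin B}a_i(S)\leq\Sigma/N$. Lemma \ref{lem:Q} gives
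\[
\ip{Q(2\one_S-\one)}{L\one_S}\geq\frac{\lambda_2v}2-\frac{16M\Sigma}{v}.
\]
The terms containing $\Sigma$ cancel in \eqref{two}. Since $F(S)^2\leq nv$,
\[
\ip{f^\sigma}{L\one_S}\geq\frac{M\lambda_2v}{32F(S)}\geq\frac{M\lambda_2}{32n}F(S)=\kappa F(S),
\]
which is \eqref{key}.

\emph{Step 4: conclusion.} If $\sigma$ orders $x$, then
\[
Lx=\sum_{s=1}^{n-1}(x_{\sigma(s)}-x_{\sigma(s+1)})L\one_{S^\sigma_s}.
\]
So \eqref{key} and \eqref{lov} give
\begin{align}\label{drift}
\ip{\nabla\hat F(x)}{Lx}\geq\kappa\hat F(x)\quad\text{for all }x\in\R^n.
\end{align}
By Lemma \ref{lem:ito}, $\e^{\kappa t}\hat F(x(t))$ is a nonnegative local supermartingale, and hence a supermartingale. By \eqref{comp},
\[
\sqrt{7(n-1)/8}\,\osc(x)\leq\hat F(x)\leq(n/2)\osc(x),
\]
and the ratio of these two constants is at most $\sqrt n$. This gives the bound in expectation and $\Lambda(w)\geq\kappa$. The probability bound follows from the maximal inequality, because $\rho_k(t)\geq\rho_{k0}\e^{-\kappa t}$.

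Finally, for $h$ as in \eqref{euler}, any $\sigma$ that orders $\one_S-hL\one_S$ also orders $\one_S$. Thus $\A_wF(S)=-\ip{f^\sigma}{L\one_S}\leq-\kappa F(S)$. Since $F$ is positive on all nonabsorbing sets, $\mu(w)\geq\kappa$.
\end{proof}

\begin{remark}
With $P=0$, the function $F$ is a square root of the volume, of the kind used in \cite{morris,montenegro}. That choice is not enough. Join two halves with very large internal weights by one unit edge, and let $S$ be one half. Then $-\A_wF(S)/F(S)$ has order $\lambda_2/n$.

We have not optimized constants. The elementary choice $F(S)=|S|(n-|S|)$ satisfies $\ip{f^\sigma}{L\one_S}\geq2\,\one_S^TL\one_S$ for $S=S_s^\sigma$. It gives the rate $2\lambda_2/n$, which has the wrong order but exceeds $\kappa$ when $n<448^2$.
\end{remark}

The next theorem identifies the effect of strong noise. Let $\Delta(x)$ be the $\ell^1$ distance from $x$ to $\{0,\delta\}^n$.

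\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass} hold, and write $\A=\A_\omega$.

(i) For every $h>0$, $\EE_{t_0,x}[\Delta(x(t_0+t))]\to0$ as $K\to\infty$, uniformly in $t_0\geq0$, $t\geq h$ and $x\in[0,\delta]^n$.

(ii) For every $F\in\SF$ and $T>0$,
\[
\EE_{t_0,x}[\hat F(x(t_0+t))]-\widehat{\e^{t\A}F}(x)\to0
\]
as $\min\{K,t_0\}\to\infty$, uniformly in $t\in[0,T]$ and $x\in[0,\delta]^n$. For constant gains, $K\to\infty$ suffices.
\end{theorem}
\begin{proof}
Rescale so that $\delta=1$, and measure time from $t_0$. The constants $C$ and those implied by $O(\cdot)$ do not depend on $K$, $t_0$, $x$ or $h$. The drift is bounded and Lipschitz on the cube, uniformly in time.

(i) Let $Y_i=x_i(1-x_i)$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ with $g_0(x_i)^2\geq c_\varepsilon(Y_i-\varepsilon)$. It\^o's formula gives
\[
\tfrac{\diff}{\diff t}\EE[Y_i]\leq C-K^2c_\varepsilon(\EE[Y_i]-\varepsilon).
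\]
Hence $\EE[Y_i(t)]\leq\varepsilon+C/(K^2c_\varepsilon)+\e^{-K^2c_\varepsilon t}$. The claim follows from $\Delta\leq2\sum_iY_i$.

(ii) We first estimate one step of small length $h$. Let $z=\one_S$ be a vertex of the cube nearest to $x$, and let $y=z-hL_\omega z$. There is $\eta=\eta(t_0)$, tending to $0$ as $t_0\to\infty$, such that
\begin{align}\label{near}
\|b(t,x')+L_\omega z\|_1\leq C\|x'-z\|_1+\eta
\end{align}
for all $x'$ in the cube and all times after $t_0$. For constant gains, $\eta=0$. The function $\|\cdot-z\|_1$ is affine on the cube, so
\begin{align}\label{stay}
\EE\|x(t)-z\|_1\leq\Delta(x)+Ct .
\end{align}
Put $E=\Delta(x)+h^2+h\eta$. These two estimates give $\EE[x(h)]=y+O(E)$.

We claim also that
\begin{align}\label{order}
y_i\leq y_j\quad\Longrightarrow\quad\EE[(x_i(h)-x_j(h))^+]=O(E).
\end{align}
For small $h$, the premise implies $z_i\leq z_j$, so initially $(x_i-x_j)^+\leq\Delta(x)$. The function $(x_i-x_j)^+$ is a Lov\'asz extension. By Lemma \ref{lem:ito}, its drift is at most $(b_i-b_j)^+$ and vanishes when $x_i<x_j$. There are two cases.

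If $z_i=z_j$, then $(-L_\omega z)_i\leq(-L_\omega z)_j$. So \eqref{near} bounds the drift by $C(\|x(t)-z\|_1+\eta)$. If $z_i<z_j$, then $x_i(t)\geq x_j(t)$ forces $\|x(t)-z\|_1\geq1$, and the same bound holds. Integrating and using \eqref{stay} proves \eqref{order}.

Let $\sigma$ order $y$. Replacing each coordinate $x'_{\sigma(k)}$ of a vector $x'$ by $\max_{l\geq k}x'_{\sigma(l)}$ produces a vector ordered by $\sigma$. Therefore
\[
|\hat F(x')-\ip{f^\sigma}{x'}|\leq C\|F\|_\infty\sum_{k<l}(x'_{\sigma(l)}-x'_{\sigma(k)})^+ .
\]
Apply this at $x'=x(h)$. By \eqref{order}, and then by \eqref{euler},
\begin{align}
\EE[\hat F(x(h))]&=\hat F(y)+O(\|F\|_\infty E)\nonumber\\
&=\widehat{\e^{h\A}F}(x)+O(\|F\|_\infty E).\label{step}
\end{align}

If $t<2h$, both terms in (ii) equal $\hat F(x)+O(h)$, the first by Lemma \ref{lem:ito}. Otherwise, split $[0,t]$ into a first interval with length in $[h,2h)$ and at most $T/h$ intervals of length $h$. Use the $O(h)$ bound on the first interval and \eqref{step} on the others, applied to the functions $\e^{s\A}F$. Their norms are at most $\|F\|_\infty$. By the Markov property, the total error is
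\[
O\Big(h+\eta+h^{-1}\sup_{s\geq h}\EE[\Delta(x(s))]\Big).
\]
Let $K,t_0\to\infty$, use (i), and then let $h\to0$.
\end{proof}

\begin{remark}
Take $F$ to be the indicator of one nonabsorbing set $S$, and let $t>0$. The theorem says that the probability of finding the state near $\delta\one_S$ tends to $\mathbb P[S_t=S]$. The evolving set starts from $\{i:x_i>u\}$, with $u$ uniform on $[0,\delta]$.
\end{remark}

We now pass from finite horizons to asymptotic rates. Let $\rate_q(K)$ be the infimum of $\rate_q$ over $x(0)\in[0,\delta]^n$.

\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass}, for every $q\geq1$,
\[
\frac{\lambda_2(w)}{224\sqrt n}\leq\liminf_{K\to\infty}\rate_q(K)\leq\limsup_{K\to\infty}\rate_q(K)\leq\mu(\omega).
\]
In particular, $\Lambda(w)\leq\mu(w)$ for every connected weighted graph.
\end{theorem}
\begin{proof}
Again take $\delta=1$ and $\A=\A_\omega$.

\emph{Lower bound.} Since $\osc\leq1$ on the cube, it suffices to treat $q=1$. Let $F$ and $F'$ be the functions built in the proof of Theorem \ref{thm:lower} for $w$ and $\omega$, and let $V=\hat F$. We have $\lambda_2(\omega)\geq\lambda_2(w)$, so $\A F'\leq-\kappa F'$. Comparing $F$ and $F'$ by \eqref{comp} gives
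\begin{align}\label{semi}
\e^{s\A}F\leq\tfrac87\e^{-\kappa s}F .
\end{align}

Fix $\kappa'\in(0,\kappa)$ and $T>0$. Note that
\[
\|b(t,x)+L_wx\|_1\leq CV(x)\max_k|\gamma_k(t,\ol x_k)-w_k| .
\]
By \eqref{drift}, there are $\zeta>0$ and $t_0$ such that $\ip{\nabla V}{b}\leq-\kappa'V$ whenever $V\leq\zeta$ and $t\geq t_0$. Enlarge $t_0$ and take $K$ large. By \eqref{semi} and Theorem \ref{thm:limit}(ii),
\begin{align}\label{block}
\EE_{t,x}[V(x(t+s))]\leq2\e^{-\kappa's}V(x)
\end{align}
for all $t\geq t_0$, $s\in[0,T]$, and $x$ with $V(x)\geq\zeta$.

If $V(x)<\zeta$, then $\e^{\kappa's}V(x(t+s))$ is a supermartingale until $V$ reaches $\zeta$. The strong Markov property at that time extends \eqref{block} to all $x$. Iteration gives $\rate_1(K)\geq\kappa'-(\ln2)/T$ for all large $K$. Now let $T\to\infty$ and $\kappa'\to\kappa$.

\emph{Upper bound.} Let $\mu=\mu(\omega)$. Take a nonzero $F\geq0$ in $\SF$ with $\A F=-\mu F$, and fix $\varepsilon>0$. For $\zeta\in(0,1/8]$, set $\Theta(x)=F(S)$ if $\|x-\one_S\|_1\leq\zeta$ for some $S$, and $\Theta(x)=0$ otherwise. Choose $\zeta$ so small that $\hat F\geq\e^{-\varepsilon}\Theta$.

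Since $|\Theta-\hat F|\leq C\Delta/\zeta$, Theorem \ref{thm:limit} gives
\[
\EE_{t,x}[\Theta(x(t+1))]=\e^{-\mu}\hat F(x)+o(1)
\]
uniformly in $x$ as $K,t\to\infty$. The function $\Theta$ is nonnegative and takes finitely many values. Hence there is $t_0>0$ such that the left side is at least $\e^{-\mu-2\varepsilon}\Theta(x)$ for all $t\geq t_0$, all $x$, and all large $K$. Since $\Theta\leq C\osc^q$, we obtain for every integer $l\geq0$ that
\[
C\,\EE[\osc(x(t_0+l))^q]\geq\e^{-(\mu+2\varepsilon)l}\,\EE[\Theta(x(t_0))].
\]

It remains to make the last expectation positive. Start from $\one_S$ with $F(S)>0$. Divide $[0,t_0]$ into equal steps of length $h$, so short that $Ch\leq1/8$ in \eqref{stay}. If a step starts within distance $\zeta$ of $\one_S$, it ends within distance $1/2$ with probability at least $1/2$. On that event the distance equals $\Delta$. By Theorem \ref{thm:limit}(i), for large $K$ the step therefore ends within distance $\zeta$ with probability at least $1/4$. Thus $\EE[\Theta(x(t_0))]>0$, and $\rate_q(K)\leq\mu+2\varepsilon$.
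\end{proof}

The last theorem shows that the factor $\sqrt n$ cannot be improved, even on trees.

\begin{theorem}\label{thm:sharp}
For every $n\geq2$ there is a weighted tree on $n$ vertices with $\mu(w)<5\lambda_2(w)/\sqrt n$. Consequently,
\[
\frac1{224\sqrt n}\leq\inf\frac{\Lambda(w)}{\lambda_2(w)}\leq\inf\frac{\mu(w)}{\lambda_2(w)}<\frac5{\sqrt n},
\]
whether the infima run over connected weighted graphs or over weighted trees on $n$ vertices.

On this tree, take either the linear protocol, or a controller \eqref{gain} with suitable bounds $\rho_{k\infty}$. There is $\delta>0$ such that $g(x)=K\sin(\pi x/\delta)$ gives $\rate_q(K)<5\lambda_2(w)/\sqrt n$ for each $q\geq1$ and all sufficiently large $K$.
\end{theorem}
\begin{proof}
For $n<25$ any tree satisfies the first claim, since $\mu\leq\lambda_2$. Let $n\geq25$, $M=\lceil\sqrt n/2\rceil$ and $p=1/M$. Write $n=\ell M+M_0$ with $1\leq M_0\leq M$, so that $\ell\geq2$.

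Take disjoint paths $B_0,\ldots,B_\ell$, called blocks, with $|B_0|=M_0$ and $|B_l|=M$ for $l\geq1$. Give each edge of $B_l$ the weight $\beta^{l+1}$. Choose a root $o_l\in B_l$, and join $o_0$ to every other root by an edge of weight one. We let $\beta\to\infty$ with $n$ fixed.

\emph{Step 1: the algebraic connectivity.} Consider a sequence $\beta\to\infty$ along which $\lambda_2$ is bounded. A subsequence of the corresponding unit eigenvectors converges to a unit vector $y\perp\one$ that has a constant value $y_l$ on each block $B_l$. The unit edges contribute
\[
\sum_{l\geq1}(y_l-y_0)^2=p\|y-y_0\one\|_2^2\geq p
\]
to the limit of the Rayleigh quotient. Hence $\liminf_{\beta\to\infty}\lambda_2\geq p$.

\emph{Step 2: the blocks decide independently.} Call a set \emph{pure} if it is a union of blocks, and start the evolving set process from any set $S$. We claim that the first pure set it visits converges in law to the set that contains each $B_l$ independently with probability $|S\cap B_l|/|B_l|$.

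Let $l$ be the largest index of a block split by $S$. Until a vertex outside $B_l$ changes side, $a_i=O(\beta^l)$ for $i\notin B_l$. For $i\in B_l$ we have $a_i=\beta^{l+1}a_i'+O(1)$, where $a_i'$ is computed in the unweighted path $B_l$. After division by $\beta^{l+1}$, the transition rates thus converge to those of the evolving set process of that path, with all other vertices frozen.

The latter process is absorbed almost surely, and its size is a martingale. So, with probability tending to one, $B_l$ becomes full or empty before anything else moves. It becomes full with limiting probability $|S\cap B_l|/|B_l|$. The claim follows from the Markov property, by induction on the number of split blocks.

\emph{Step 3: the chain on pure sets.} For a pure set, let $\alpha$ be the number of blocks on the opposite side from $B_0$. The set is absorbing exactly when $\alpha=0$. There are two possible jumps. At rate $\alpha$, the root $o_0$ changes side alone. At rate one, the $\alpha$ opposite roots change side together.

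Delete the time spent in impure sets. This gives a Markov chain on pure sets that is absorbed no later than the original process. By Step 2, its generator converges to a generator $\A_\infty$ under which
\begin{align*}
\alpha&\to\ell-\alpha&&\text{at rate }\alpha/M_0,\\
\alpha&\to\mathrm{Binomial}(\alpha,1-p)&&\text{at rate }1 .
\end{align*}
Let $\mu_\infty$ be the absorption rate of $\A_\infty$. By continuity of the Perron eigenvalue, $\limsup_{\beta\to\infty}\mu(w)\leq\mu_\infty$.

For $F_1=\alpha$ and $F_2=\alpha(\ell-\alpha)$, direct computation gives
\begin{equation}\label{mom}
\begin{split}
\A_\infty F_1&=-\Big(\frac\ell{M_0}+p\Big)F_1+\frac2{M_0}F_2,\\
\A_\infty F_2&=(\ell-1)p(1-p)F_1-(2p-p^2)F_2 .
\end{split}
\end{equation}
Let $F=F_2+cF_1$ with $c=(\ell-1)p(1-p)M_0/(\ell+pM_0)$. Then $\A_\infty F=-\nu F_2\geq-\nu F$, where
\[
\nu=p^2+2p(1-p)\frac{1+pM_0}{\ell+pM_0}.
\]
Since $F$ is nonnegative, nonzero, and vanishes at $\alpha=0$, this implies $\mu_\infty\leq\nu$. The last fraction equals $(M+M_0)/n$, so
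\[
\frac{\mu_\infty}{p}\leq\frac1M+\frac{4M}n\leq\frac4{\sqrt n}+\frac4n<\frac5{\sqrt n}.
\]
Together with Step 1, this proves the first claim for large $\beta$.

\emph{Step 4: the closed loop.} The bounds on the infima and the claim for the linear protocol now follow from Theorems \ref{thm:lower} and \ref{thm:rate}.

For \eqref{gain}, scale the weights so that all exceed one, which leaves $\mu/\lambda_2$ unchanged. Choose $\rho_{k\infty}>0$ with
\[
1+4/\rho_{k\infty}^2+2\chi/\rho_{k\infty}=w_k .
\]
Then $\omega\to w$ as $\delta\to0$. Hence $\mu(\omega)<5\lambda_2(w)/\sqrt n$ for small $\delta$, and Theorem \ref{thm:rate} applies.
\end{proof}

\begin{remark}
The weights of these trees vary widely, but $\lambda_2/\Lambda$ is unbounded on unweighted graphs too. Take $\beta$ to be an integer, and choose an integer $N\geq\max\{\lambda_2(w),\max_kw_k\}$. Replace each vertex by a clique of size $N$, and edge $k$ by a $w_k$-regular bipartite graph.

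The new Laplacian acts as $L_w$ on vectors that are constant on cliques, and it is at least $N$ on their orthogonal complement. So $\lambda_2$ is unchanged. On unions of cliques, the evolving set process is a copy of the original one, so $\mu$ does not increase. This construction uses many more vertices and does not give the order $\sqrt n$.
\end{remark}

\section{Numerical Examples}
We evaluate trees of the above form with $M_0=1$, so that $n=\ell M+1$. The values come from a closed formula, not from simulation. The Perron eigenvector of the $2\times2$ system \eqref{mom} yields an eigenfunction of $\A_\infty$ that is positive for $\alpha\geq1$. Hence $\mu_\infty$ is the smaller root of
\[
\mu^2-(\ell+3p-p^2)\mu+\ell p^2+2p-p^3=0 .
\]
\begin{center}
\begin{tabular}{rrrllr}
\hline
$n$&$\ell$&$M$&$p$&$\mu_\infty$&$p/\mu_\infty$\\
\hline
7&3&2&0.500&0.425&1.18\\
99&14&7&0.143&0.0396&3.61\\
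9801&140&70&0.0143&0.000408&35.0\\
\hline
\end{tabular}
\end{center}

Consider the linear protocol on the last tree, with $\beta$ large. Under $g(x)=Kx$, the mean consensus rate exceeds $0.014$ for every $K$. Now take $g(x)=K\e^{-0.1|x|}\sin x$, the amplified diffusion function of \cite{jagtap}. It satisfies Assumption \ref{ass} with $\delta=\pi$. By Theorem \ref{thm:rate}, for large $K$ there is an initial state whose mean and mean-square rates are both below $0.00041$.

\section{Conclusion}
For scalar agents under the linear protocol, a common Lipschitz noise can reduce the mean consensus rate on a weighted graph by a factor of order $\sqrt n$, and by no more. The extremal order is reached when strong noise pins the agents to two zeros of the diffusion function, so that the two groups move as an evolving set.

For the prescribed performance controllers, we proved this law only for strong noise under Assumption \ref{ass}, and we do not know whether it persists when the agents can approach the performance bounds. The worst-case order on unweighted graphs also remains open, as does the question of whether $\Lambda(w)=\mu(w)$ always holds.

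\end{document}
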